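# Linear Loss Classification without Separability: Neural Collapse on Almost Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks trained with the linear loss $\ell(u)=-u$ are known to exhibit a directional form of neural collapse (NC) when the data are orthogonally separable and the initialization is balanced and non-extreme. In this work, we study the same dynamics without these three assumptions. For every dataset and initialization, each neuron either stays bounded or equals a single exponential up to a bounded error. For almost every dataset, with arbitrary labels, we deduce that the features of the positive neurons collapse to one ray, those of the negative neurons collapse to an orthogonal ray, and the classifier aligns with both at an exponential rate. We then give a condition under which the two rays represent two prescribed classes, for both gradient flow and constant-step gradient descent. With enough data, this condition survives label noise of any rate below $1/2$, so the features collapse according to the *true* classes. For Gaussian mixtures with flipped labels, we determine its sharp threshold in every dimension.

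## 1. Introduction

Neural collapse [11] describes the simple geometry that last-layer features and classifiers acquire late in training. Much of its theory treats the features as free variables, or describes minimizers rather than trajectories [4]. For the training dynamics of two-layer ReLU networks, Min et al. [9], building on [8, 12], proved a directional form of NC under logistic loss and small initialization. Song and Kim [13, Theorem 4] proved its counterpart for the linear loss, at any initialization scale. This loss is, up to a constant, the unhinged loss of van Rooyen et al. [15], whose dynamics with free features were solved by Zhou et al. [17].

Both collapse theorems require *orthogonal separability*: inputs must be positively correlated whenever their labels agree, and negatively correlated otherwise. One wrong label destroys this property. Less is known for general data. Maennel et al. [7] and Boursier and Flammarion [2] identified the finitely many directions that attract small neurons, and Tsoy and Konstantinov [14] studied how a few directions dominate early training. Kumar and Haupt [5] proved that the flow considered here either tends to zero or converges in direction to a KKT point. Their result gives no rate and does not determine how many feature directions survive.

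In this paper, we show that directional collapse under linear loss needs no separability. Each growing neuron has an exact exponential rate, and on almost every dataset different limiting directions have different rates. Hence only one direction of each sign survives. Assumptions on the data are needed only to decide which inputs activate those directions.

### 1.1. Our Contribution

- In Section 4.1, we determine the asymptotics of every neuron on every dataset, up to a bounded error. We then prove directional collapse, orthogonality and classifier alignment for almost every dataset, at any width and from any initialization.
- In Section 4.2, we prove class-by-class collapse under a dominance condition, for gradient flow and gradient descent. Orthogonal separability is a special case, so this recovers the theorem of [13] with rates and without its balance and non-extremality assumptions.
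- In Section 4.3, we prove that networks trained on corrupted labels collapse to the true classes. We treat orthogonally separable data with example-dependent noise, and we find the sharp threshold for Gaussian mixtures with flipped labels.

## 2. Background of Neural Collapse

We consider data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $1\le i\le n$, and the network
$$f(x;\theta)=\sum_{j=1}^H v_j\,\sigma(\langle w_j,x\rangle),\qquad \sigma(u)=\max\{u,0\}.$$
Its feature map at time $t$ is $h_t(x)=(\sigma(\langle w_j(t),x\rangle))_{j\le H}$, and $W$ is the matrix of the $w_j$. We write $\bar a=a/\|a\|$ and split the classifier into its positive and negative parts:
$$s_\pm(t)=\|\sigma(\pm v(t))\|,\qquad u_\pm(t)=\frac{\sigma(\pm v(t))}{s_\pm(t)},\qquad v=s_+u_+-s_-u_-.$$

A shallow network generally cannot map a class to a single point. Following [9, 13], we therefore study *directional* NC: features collapse onto two rays, the rays are orthogonal, and they are spanned by the limits of $u_+(t)$ and $u_-(t)$.

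Song and Kim prove this under three assumptions. The data satisfy $\cos(y_ix_i,y_jx_j)\ge\kappa>0$ for all $i,j$. The initialization satisfies $\|w_j(0)\|=|v_j(0)|$. Finally, no neuron initially points along the sum of the class opposite to its sign.

## 3. The Linear Loss

The empirical risk under linear loss is
$$\mathcal L(\theta)=-\sum_{j=1}^H v_jG(w_j),\qquad G(w)=\sum_{i=1}^n y_i\,\sigma(\langle w,x_i\rangle),$$
so the neurons evolve independently.

**Training dynamics.** Let $\partial\sigma(u)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $u<0$, $u=0$ or $u>0$, and set
$$D(w)=\Big\{\sum_i\alpha_iy_ix_i:\ \alpha_i\in\partial\sigma(\langle w,x_i\rangle)\Big\}.$$
Then $D(cw)=D(w)$ for $c>0$, and $\langle g,w\rangle=G(w)$ for $g\in D(w)$. Under gradient flow (GF), each neuron is a locally absolutely continuous curve satisfying
$$\dot w\in vD(w),\qquad \dot v=G(w)\qquad\text{for almost every }t\ge0.\tag{1}$$
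Global solutions exist [1], and our results apply to all of them. This covers the Clarke flow and every convention $\sigma'(0)\in[0,1]$. Gradient descent (GD) is
$$w_{k+1}\in w_k+\eta v_kD(w_k),\qquad v_{k+1}=v_k+\eta G(w_k).$$

**Extremal vectors.** Adapting the terminology of [2, 7], we call $a\ne0$ an *extremal vector of sign $\pm$* if $a\in\pm D(a)$. In that case $\pm G(\bar a)=\|a\|$. Put $A=\{i:\langle a,x_i\rangle>0\}$ and $K=\{i:\langle a,x_i\rangle=0\}$, and let $P_K$ be the orthogonal projection onto $\{x_i:i\in K\}^\perp$. Applying $P_K$ to the defining relation gives
$$a=\pm P_K\sum_{i\in A}y_ix_i.\tag{2}$$
There are therefore finitely many extremal vectors. We call a dataset *tie-free* if distinct extremal vectors of the same sign have distinct norms.

## 4. Theoretical Analysis of NC under Linear Loss

### 4.1. NC on Almost Every Dataset

We first describe a single neuron. Constants in asymptotic statements about time may depend on the data and the trajectory.

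**Theorem 1 (Exact Growth of a Neuron)** *For any dataset and any solution of (1), the following hold.*

- *If $v(t)G(w(t))\le0$ for all $t$, the neuron is bounded.*
- *If $v(t_0)G(w(t_0))>0$ for some $t_0$, let $\pm$ be the sign of $v(t_0)$. There are $c>0$ and an extremal vector $a$ of that sign, with $\|a\|\ge|G(\bar w(t_0))|$, such that*
$$w(t)=c\,e^{\|a\|t}\,\bar a+O(1),\qquad v(t)=\pm c\,e^{\|a\|t}+O(1).$$

Let $\mathcal N_\pm$ be the set of unbounded neurons of sign $\pm$. Let $h_t^\pm(x)$ be $h_t(x)$ with all coordinates outside $\mathcal N_\pm$ set to zero. Thus $h_t(x)=h_t^+(x)+h_t^-(x)+O(\|x\|)$. Our main result is the following.

**Theorem 2 (Neural Collapse of GF without Separability)** *Fix any $n$, $d$ and labels. Lebesgue-almost every $(x_1,\dots,x_n)$ is tie-free, and so is every orthogonally separable dataset.*

*On a tie-free dataset, consider any width and any unbounded GF trajectory. Then $v/\|v\|$ and $W/\|W\|$ converge. For each sign with $\mathcal N_\pm\neq\emptyset$, there are an extremal vector $a_\pm$ of that sign, a nonnegative unit vector $\bar u_\pm$, and constants $C_\pm,\delta>0$ such that:*

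- *(Directional collapse of features) Uniformly over $x\in\mathbb R^d$,*
$$\frac{h_t^\pm(x)}{s_\pm(t)}=\sigma(\langle\bar a_\pm,x\rangle)\,\bar u_\pm+O(e^{-\delta t}\|x\|).$$
- *(Orthogonality) If both signs occur, then $\langle\bar u_+,\bar u_-\rangle=0$.*
- *(Alignment of classifier and features) We have $u_\pm(t)=\bar u_\pm+O(e^{-\delta t})$ and $s_\pm(t)=C_\pm e^{\|a_\pm\|t}(1+O(e^{-\delta t}))$.*

*Suppose in addition that $\pm G$ is somewhere positive and that the pairs $(\bar w_j(0),\operatorname{sgn}v_j(0))$ are i.i.d. with full support on $\mathbb S^{d-1}\times\{\pm1\}$. Then, with probability at least $1-(1-\pi)^H$, the set $\mathcal N_\pm$ is nonempty and $\bar a_\pm$ is the unique maximizer of $\pm G$ on the sphere. Here $\pi>0$ does not depend on $H$.*

Two remarks are in order. First, the exceptional set cannot be removed. Label $\pm e_1$ positively and $\pm e_2$ negatively. The two neurons $(w,v)=(\pm e^te_1,e^t)$ solve (1), and they give the two positive inputs orthogonal features forever.

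Second, the theorem concerns the two groups of neurons. Without a relation between inputs and labels, a group need not respond to just one class. We address this next.

### 4.2. NC of Individual Classes

Let $y_i^*$ be the *true* labels, which may differ from the training labels $y_i$. Assume that both classes $\mathcal I_\pm=\{i:y_i^*=\pm1\}$ are nonempty, and define
$$\mathcal S_\pm=\{w:\pm y_i^*\langle w,x_i\rangle>0\ \ \forall i\},\qquad x_\pm=\pm\sum_{i\in\mathcal I_\pm}y_ix_i.$$
When $y=y^*$, the vectors $x_\pm$ are the class sums. On $\mathcal S_\pm$ we have $D(w)=\{\pm x_\pm\}$. Hence $\mathcal S_\pm$ contains an extremal vector of sign $\pm$ if and only if $x_\pm\in\mathcal S_\pm$, and that vector is then $x_\pm$.

**Assumption 3 (Dominance)** *We have $x_+\in\mathcal S_+$ and $x_-\in\mathcal S_-$. Every other extremal vector has norm at most $\lambda_0$, where $0\le\lambda_0<\lambda_1:=\min\{\|x_+\|,\|x_-\|\}$.*

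We say that class $\pm$ *captures* a neuron if the neuron enters the open cone
$$\mathcal R_\pm=\{(w,v):w\in\mathcal S_\pm,\ \langle x_\pm,w\rangle>0,\ \pm v>0\}.$$
Under Assumption 3 and GF, Theorem 1 shows that this happens whenever $\pm v>0$ and $\pm G(w)>\lambda_0\|w\|$ at some time. The cones $\mathcal R_\pm$ are also nonempty. So, under the random initialization of Theorem 2, both classes capture a neuron except with probability exponentially small in $H$.

**Theorem 4 (Class-by-Class Collapse of GF and GD)** *Under Assumption 3, consider any GF trajectory on which both classes capture a neuron. There are nonnegative unit vectors $\bar u_\pm$ and constants $C_\pm>0$ such that $s_\pm(t)=C_\pm e^{\|x_\pm\|t}+O(e^{\lambda_0t})$ and:*

- *(Directional collapse of features) For $i\in\mathcal I_\pm$,*
$$h_t(x_i)=s_\pm(t)\langle\bar x_\pm,x_i\rangle\,\bar u_\pm+O(e^{\lambda_0t}).$$
- *(Orthogonal class means) $\langle\bar u_+,\bar u_-\rangle=0$.*
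- *(Alignment of classifier and features) $v(t)=s_+(t)\bar u_+-s_-(t)\bar u_-+O(e^{\lambda_0t})$.*
- *(Recovery of labels) For all large $t$, $\operatorname{sgn}f(x_i;\theta(t))=y_i^*$ for every $i$.*

*For each $\lambda\in(\lambda_0,\lambda_1)$ there is $\eta_0>0$, depending only on $\lambda$ and the data, such that the same holds for GD with any constant step $0<\eta\le\eta_0$. The growth factors become $(1+\eta\|x_\pm\|)^k$ and the errors become $O(e^{\lambda\eta k})$, where $e^{\lambda\eta}<1+\eta\lambda_1$.*

For orthogonally separable data with $y=y^*$, the only extremal vectors are $x_\pm$ (Appendix A.3). Assumption 3 then holds with $\lambda_0=0$, and every unbounded neuron is captured. This gives the collapse of [13] from any initialization for which each class has an unbounded neuron. That proviso is also implicit in [13].

The resulting $O(1)$ error cannot in general be replaced by $o(1)$, because the component of a captured neuron orthogonal to $x_\pm$ never changes. Accordingly, the feature limit in [13] should be read after division by $s_\pm(t)$, which is what its proof establishes.

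### 4.3. NC under Label Noise

The linear loss is known to be robust to symmetric label noise at the level of risk minimization [15]. We show that the trained features recover the true classes exactly. Let $y_i=\varepsilon_iy_i^*$, where the signs $\varepsilon_i$ are independent of one another and of the inputs.

Our first result imposes orthogonal separability only on the true labels, and lets the flip probability vary between examples.

**Proposition 5 (Noisy Orthogonally Separable Data)** *Suppose that $\cos(y_i^*x_i,y_j^*x_j)\ge\kappa>0$, $1\le\|x_i\|\le R$, $|\mathcal I_\pm|\ge N$ and $\mathbb E\varepsilon_i\ge q>0$. Suppose also that any $d$ inputs are linearly independent. For $\delta\in(0,1)$, put*
$$\Delta=R\Big(2d+\sqrt n+\sqrt{2n\,(d\log(n+1)+\log(1/\delta))}\Big).$$
*If $q\kappa^{3/2}N>3\Delta$, then with probability at least $1-\delta$, Assumption 3 holds with $\lambda_0=2\Delta/\kappa$.*

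We now drop orthogonal separability for the true labels as well. Let $|\mathcal I_\pm|=N=n/2$, and let the vectors $y_i^*x_i$ be i.i.d. $\mathcal N(\mu,I_d)$. Flip each label with a fixed probability $p\in(0,1/2)$, and put $q=1-2p$. Both $d$ and $\mu$ may depend on $n$. Define
$$\Gamma_*=\frac d{qN}+\log n+\sqrt{\log^2n+\frac{2(1+q)\,d\log n}{q^2N}}.$$

**Theorem 6 (Sharp Threshold for Collapse to the True Classes)** *Fix $\epsilon\in(0,1)$ and let $n\to\infty$.*

1. *If $\|\mu\|^2\ge(1+\epsilon)\Gamma_*$, then Assumption 3 holds with probability tending to one.*
2. *Suppose in addition that $d=o(n\|\mu\|^2)$. Initialize the neurons independently of one another and of the data, with uniform directions, independent fair output signs, and $|v_j(0)|\ge\|w_j(0)\|>0$. Then the GF conclusions of Theorem 4 hold with probability at least $1-2(3/4)^H-o(1)$.*
3. *If $\|\mu\|^2\le(1-\epsilon)\Gamma_*$, then $x_\pm\notin\mathcal S_\pm$ with probability tending to one. On this event, for every width and every GF trajectory, no neuron in $\mathcal N_\pm$ has its limiting direction in $\mathcal S_\pm$.*

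For example, take $d=n$, $\|\mu\|^2=3\log n$ and $p=0.49$. A given pair of inputs violates orthogonal separability with probability tending to $1/2$, even before any label is flipped. Yet, as $n\to\infty$, a network of width 20 collapses to the true classes with probability above $0.99$.

The term $d/(qN)$ in the threshold measures the influence of a mislabeled example on its own preactivation.

## 5. Discussion: Towards Quantitative Widths and Step Sizes

Several questions remain open. When $d$ is comparable to $n\|\mu\|^2$, Theorem 6 gives collapse for sufficiently wide networks, but we have not bounded the width. The step size $\eta_0$ comes from a compactness argument and is not explicit. Finally, the converse in Theorem 6 excludes limiting neurons that strictly separate the true classes. It does not address weaker forms of recovery, such as recovery of most examples.

## 6. Conclusion

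We showed that two-layer ReLU networks trained with linear loss exhibit directional collapse on almost every dataset, along every unbounded gradient flow trajectory. The surviving directions are the longest extremal vectors that the neurons reach. Under a dominance condition they represent the true classes, even when almost half of the training labels are wrong.

## Appendix A. Proof of Results in Section 4.1

The proof has three parts.

- **(Gradient flow analysis)** The gradient flow of a homogeneous piecewise linear function is either bounded or grows linearly.
- **(Asymptotic analysis)** We apply this fact first to a neuron, and then to its deviation from its limiting ray.
- **(Absence of ties)** We show that different activation patterns generically have different growth rates.

The monotonicity identities and directional convergence are familiar from [2, 5, 7], and we prove them for completeness. The bounded remainder and the absence of ties are the additional ingredients.

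### A.1. Gradient Flow Analysis

Let $\Psi(z)=\sum_i\gamma_i\sigma(\langle z,x_i\rangle)+\langle b,z\rangle$ with arbitrary $\gamma_i\in\mathbb R$ and $b\in\mathbb R^d$. Define
$$D_\Psi(z)=\Big\{b+\sum_i\gamma_i\alpha_ix_i:\alpha_i\in\partial\sigma(\langle z,x_i\rangle)\Big\}.$$
An absolutely continuous function has derivative zero almost everywhere on its zero set. Applying this to each $\langle z,x_i\rangle$ along a locally absolutely continuous curve $z$ gives, at almost every time,
$$(\Psi\circ z)'=\langle g,z'\rangle\quad\text{for all }g\in D_\Psi(z).\tag{3}$$

**Lemma 7** *Let $z'\in D_\Psi(z)$ on a half-line. If $\Psi(z)\le0$ throughout, then $\|z\|$ is nonincreasing. If $\Psi(z(\tau_0))>0$, then for $\tau\ge\tau_0$ we have $z\ne0$, and $\gamma=\Psi(\bar z)$ satisfies*
$$\|z\|'=\gamma,\qquad\gamma'=\frac{\|z'-\gamma\bar z\|^2}{\|z\|}\ge0.$$
*In particular, a solution with $z(\tau)=o(\tau)$ is bounded.*

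**Proof** Homogeneity gives $(\|z\|^2)'=2\Psi(z)$, which proves the first claim. By (3), $(\Psi\circ z)'=\|z'\|^2$, so positivity of $\Psi(z)$ persists. Then $\|z\|'=\langle z',\bar z\rangle=\gamma$, and the quotient rule gives
$$\gamma'=\frac{\|z'\|^2-\gamma^2}{\|z\|}=\frac{\|z'-\gamma\bar z\|^2}{\|z\|}.$$
In this case $\|z(\tau)\|\ge\gamma(\tau_0)(\tau-\tau_0)$, which excludes $z=o(\tau)$. ∎

### A.2. Asymptotic Behavior

**Proof of Theorem 1.** Put $\phi=vG(w)$. By (1) and (3),
$$\dot\phi=G(w)^2+\|\dot w\|^2\ge0,\qquad \frac{d}{dt}v^2=\frac d{dt}\|w\|^2=2\phi.\tag{4}$$
If $\phi\le0$ throughout, the neuron is bounded.

Suppose that $\phi(t_0)>0$. Then $v$ and $G(w)$ keep a common sign after $t_0$. Negating $v$ and all labels preserves (1), so we may take this sign to be positive. Then $v$ increases and $\tau(t)=\int_{t_0}^tv$ tends to infinity. In the time $\tau$ we have $w'\in D(w)$. By Lemma 7, the bounded function $\gamma=G(\bar w)$ increases to some $\lambda\ge G(\bar w(t_0))>0$, and $\|w\|/\tau\to\lambda$.

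*Step 1: the direction converges.* The time $\rho=\int d\tau/\|w\|$ also tends to infinity. Writing $g=w'\in D(\bar w)$, we have
$$\frac{d\bar w}{d\rho}=g-\gamma\bar w,\qquad\frac{d\gamma}{d\rho}=\|g-\gamma\bar w\|^2.$$
Hence $d\bar w/d\rho$ is square integrable.

Let $\bar w(\rho_k)\to\omega$ with $\rho_k\to\infty$. By Cauchy–Schwarz, $\bar w\to\omega$ uniformly on the intervals $[\rho_k,\rho_k+1]$. These intervals also contain times at which $g-\gamma\bar w\to0$. Since $D$ has closed graph, $\lambda\omega\in D(\omega)$, so $\lambda\omega$ is extremal.

The limit set of $\bar w$ is thus finite. It is also connected, so it is a single point. Therefore $w/\tau\to a$ for an extremal vector $a$ of positive sign and norm $\lambda$.

*Step 2: the deviation is bounded.* With $A$ and $K$ as in (2), write
$$a=\sum_{i\in A}y_ix_i+\sum_{i\in K}\alpha_i^*y_ix_i,\qquad z=w-\tau a.$$
For large $\tau$ and $i\notin K$, the sign of $\langle w,x_i\rangle$ is that of $\langle a,x_i\rangle$. For $i\in K$, we have $\langle w,x_i\rangle=\langle z,x_i\rangle$. Consequently, for large $\tau$,
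$$z'\in D_\Psi(z),\qquad \Psi(z)=\sum_{i\in K}y_i\big(\sigma(\langle z,x_i\rangle)-\alpha_i^*\langle z,x_i\rangle\big).$$
Step 1 gives $z=o(\tau)$, so Lemma 7 shows that $z$ is bounded.

*Step 3: return to the original time.* We now have $w=\tau a+O(1)$. By (4), $v^2-\|w\|^2$ is constant, so $\dot\tau=v=\lambda\tau+O(1)$. The derivative of $e^{-\lambda t}\tau$ is then $O(e^{-\lambda t})$. Integrating from $t$ to infinity gives $\tau=c'e^{\lambda t}+O(1)$, where $c'>0$ because $\tau\to\infty$. The theorem follows with $c=\lambda c'$. ∎

### A.3. Absence of Ties

**Lemma 8** *For any fixed labels and almost every $(x_1,\dots,x_n)$, distinct extremal vectors have distinct norms.*

**Proof** Let $U$ be the open set, of full measure, on which any $\min\{n,d\}$ inputs are linearly independent. On $U$, the sets in (2) satisfy $A\neq\emptyset$, $A\cap K=\emptyset$ and $|K|\le d-1$. Distinct extremal vectors have distinct pairs $(A,K)$. Indeed, (2) determines the vector up to sign, and a nonempty $A$ fixes the sign.

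For each pair satisfying these three conditions, define the rational function
$$F_{A,K}=\Big\|P_K\sum_{i\in A}y_ix_i\Big\|^2$$
on $U$. A nonzero rational function vanishes only on a null set, and there are finitely many pairs. So it suffices to show that $F_{A,K}\equiv F_{A',K'}$ implies $(A,K)=(A',K')$.

Replace one input $x_i$ by $tx_i$ and let $t\to\infty$. If $i\notin A$, then $F_{A,K}$ is unchanged. If $i\in A$, then $P_Kx_i\ne0$, so $F_{A,K}\to\infty$. Thus $A=A'$, and the common function is positive at some point of $U$.

Suppose that $i\in K\setminus K'$. Starting from that point, vary only $x_i$ and let it approach $b=\sum_{j\in A}y_jx_j$. This can be done within $U$, since $x_i$ only has to avoid finitely many proper subspaces. The value of $F_{A,K'}$ stays constant and positive, whereas $F_{A,K}\le\|b-x_i\|^2\to0$. This is a contradiction. By symmetry, $K=K'$. ∎

Now consider orthogonally separable data with $y=y^*$. Every nonzero nonnegative combination of the $y_ix_i$ lies in $\mathcal S_+=-\mathcal S_-$. Hence $x_\pm\in\mathcal S_\pm$. Likewise every extremal vector of sign $\pm$ lies in $\mathcal S_\pm$, and therefore equals $x_\pm$. Such data are tie-free and satisfy Assumption 3 with $\lambda_0=0$.

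**Proof of Theorem 2.** The claims about tie-free datasets were just proved. Let $a_j$ and $c_j$ be given by Theorem 1 for each unbounded neuron. After division by $\exp(t\max_j\|a_j\|)$, both $v$ and $W$ have nonzero limits, so their directions converge.

We treat the positive sign. Let $a_+$ be a longest vector among the $a_j$ with $j\in\mathcal N_+$. Define $\mathbf c\in\mathbb R^H$ to have entries $c_j$ where $a_j=a_+$, and zero elsewhere. As there are no ties, some $\delta\in(0,\|a_+\|]$ satisfies $\|a_j\|\le\|a_+\|-\delta$ for all remaining $j\in\mathcal N_+$. Theorem 1 and the Lipschitz continuity of $\sigma$ give
$$e^{-\|a_+\|t}\sigma(v)=\mathbf c+O(e^{-\delta t}),\qquad e^{-\|a_+\|t}h_t^+(x)=\sigma(\langle\bar a_+,x\rangle)\,\mathbf c+O(e^{-\delta t}\|x\|).$$
Collapse and alignment follow with $C_+=\|\mathbf c\|$ and $\bar u_+=\mathbf c/C_+$. The vectors $\bar u_\pm$ have disjoint supports, so they are orthogonal.

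Finally, suppose that $\lambda^*=\max_{\|w\|=1}G(w)>0$. Start a neuron at any maximizer $\omega$, with $v>0$. In Lemma 7, $\gamma$ must then be constant, so the direction is constant and $\lambda^*\omega$ is extremal. The absence of ties makes $\omega$ unique.

Let $\lambda'<\lambda^*$ be the largest norm of any other extremal vector of positive sign, or zero if there is none. The event $\{v_j(0)>0,\ G(\bar w_j(0))>\lambda'\}$ has probability $\pi>0$. By Theorem 1, it forces $a_j=\lambda^*\omega$. Independence over $j$ completes the proof. ∎

## Appendix B. Proof of Results in Section 4.2

**Proof of Theorem 4.** *Captured neurons.* In $\mathcal R_+$, the dynamics are $\dot w=vx_+$ and $\dot v=\langle x_+,w\rangle$. Since $x_+$ belongs to the convex cone $\mathcal S_+$, both GF and GD remain in $\mathcal R_+$.

Put $b=\langle\bar x_+,w\rangle$. The vector $w-b\bar x_+$ is constant. The quantities $b\pm v$ evolve by the factors $e^{\pm\|x_+\|t}$ under GF and $(1\pm\eta\|x_+\|)^k$ under GD. Hence, under GF,
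$$(w,v)=c\,e^{\|x_+\|t}(\bar x_+,1)+O(1)$$
for some $c>0$. The same holds under GD with the factor $(1+\eta\|x_+\|)^k$, provided $\eta\|x_+\|\le1$. The neuron vanishes on $\mathcal I_-$ after capture. The cone $\mathcal R_-$ is treated in the same way.

*Other neurons under GF.* A neuron whose extremal vector is $x_\pm$ eventually enters $\mathcal R_\pm$. By Theorem 1, every neuron that is never captured is therefore $O(e^{\lambda_0t})$.

*Other neurons under GD.* Write $\vartheta=(w,v)$ and $L=\sum_i\|x_i\|$, so that $\|\vartheta_{k+1}-\vartheta_k\|\le\eta L\|\vartheta_k\|$. We claim that there are $\eta_0,T>0$ with the following property. If $\eta\le\eta_0$, $\|\vartheta_0\|=1$ and the neuron is never captured, then
$$\|\vartheta_k\|\le e^{\lambda\eta k}\quad\text{for some }k\text{ with }1\le\eta k\le T.$$

Otherwise, take counterexamples with $\eta\to0$ and $T\to\infty$. Their linear interpolations are uniformly bounded and Lipschitz on compact time intervals, so a subsequence converges locally uniformly. We use the standard convergence theorem for differential inclusions [1]: if the right-hand side is upper semicontinuous with nonempty compact convex values, every locally uniform limit of Euler polygons with vanishing step is a solution.

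The limit therefore solves (1). It avoids the open set $\mathcal R_+\cup\mathcal R_-$, and it has norm at least $e^{\lambda t}$ for all $t\ge1$. This contradicts the GF bound and proves the claim.

The iteration is positively homogeneous, so the claim can be applied repeatedly. It yields $\|\vartheta_k\|\le e^{LT}\|\vartheta_0\|e^{\lambda\eta k}$ for every neuron that is never captured. We decrease $\eta_0$ so that $\eta L\le1$ and $e^{\lambda\eta}<1+\eta\lambda_1$ for all $0<\eta\le\eta_0$.

*Conclusion.* Let $\mathbf c_\pm$ collect the constants $c$ of the neurons captured by class $\pm$, with zeros elsewhere. Set $C_\pm=\|\mathbf c_\pm\|$ and $\bar u_\pm=\mathbf c_\pm/C_\pm$. Under GF, for $i\in\mathcal I_\pm$,
$$\sigma(\pm v)=e^{\|x_\pm\|t}\mathbf c_\pm+O(e^{\lambda_0t}),\qquad h_t(x_i)=e^{\|x_\pm\|t}\langle\bar x_\pm,x_i\rangle\mathbf c_\pm+O(e^{\lambda_0t}).$$
These give the expansion of $s_\pm$ and the first three claims. Neurons captured by the other class contribute nothing to $f(x_i)$, so
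$$f(x_i;\theta(t))=\pm C_\pm^2e^{2\|x_\pm\|t}\big(\langle\bar x_\pm,x_i\rangle+o(1)\big).$$
Since $\langle\bar x_\pm,x_i\rangle>0$, the last claim follows. The same computation applies to GD. ∎

## Appendix C. Proof of Results in Section 4.3

Write $z_i=y_i^*x_i$, so that $y_ix_i=\varepsilon_iz_i$ and $\mathcal S_+=\{w:\langle w,z_i\rangle>0\ \forall i\}$.

### C.1. Noisy Orthogonally Separable Data

We locate the extremal vectors through uniform concentration of the gradient, an approach used for regression in [3].

**Proof of Proposition 5.** Let $q_i=\mathbb E\varepsilon_i$. By Sauer's lemma, there are at most $(n+1)^d$ sets of the form $A=\{i:\langle w,x_i\rangle>0\}$. For each of them, $\|\sum_{i\in A}(\varepsilon_i-q_i)z_i\|$ has mean at most $R\sqrt n$, and it changes by at most $2R$ when one sign changes. McDiarmid's inequality and a union bound show that, with probability at least $1-\delta$, all these norms are at most $\Delta-2Rd$.

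A nonzero $w$ is orthogonal to fewer than $d$ inputs. On the event above, every $g=\sum_i\alpha_i\varepsilon_iz_i\in D(w)$ with $w\neq0$ is therefore within $\Delta$ of $b=\sum_i\alpha_iq_iz_i$. Orthogonal separability gives $\langle b,\bar z_i\rangle\ge\kappa\|b\|$ for every $i$. If $\|g\|>2\Delta/\kappa$, then $\|b\|>\Delta/\kappa$, and so $g\in\mathcal S_+$. Thus every extremal vector of sign $\pm$ and norm above $2\Delta/\kappa$ lies in $\mathcal S_\pm$ and equals $x_\pm$.

Finally, $\pm x_\pm\in D(\pm z_1)$, and the corresponding $b$ has norm at least $qN\sqrt\kappa>3\Delta/\kappa$. Hence $\|x_\pm\|>2\Delta/\kappa$, which also gives $x_\pm\in\mathcal S_\pm$. ∎

### C.2. Dominance above the Threshold

Put $\Gamma=\|\mu\|^2$, $z_i=\mu+\xi_i$, and
$$\nu^2=\Gamma+\frac d{q^2N},\qquad\psi(\Gamma)=\frac d{qN}+\nu\sqrt{2\log n}.$$
Direct calculation gives $\psi(\Gamma_*)=\Gamma_*$, and $\psi(t\Gamma)\le\sqrt t\,\psi(\Gamma)$ for $t\ge1$. The hypothesis of part 1 therefore implies $\psi(\Gamma)\le(1-4c)\Gamma$ for a fixed $c>0$. In particular,
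$$\Gamma\ge2\log n,\qquad r:=\frac d{N\Gamma}\le(1-4c)q.$$
All estimates in this subsection and the next hold on events of probability tending to one, uniformly in indices and coefficients. The model is symmetric in the two classes, so we treat the positive sign.

Let $Z$ and $\Xi$ have columns $z_i$ and $\xi_i$. The Gaussian matrix bound [16, Theorem 4.6.1] gives $\|\Xi^\top\Xi-dI\|\le C(\sqrt{nd}+n)$ with probability at least $1-2e^{-n}$, for an absolute constant $C$. Also $\|\Xi^\top\mu\|\le2\sqrt{n\Gamma}$. Since $d\le N\Gamma$, we obtain
$$Z^\top Z=\Gamma\mathbf 1\mathbf 1^\top+dI+N\Gamma E,\qquad\|E\|\le\delta_n=O(\Gamma^{-1/2})=o(1).$$
With $m(\beta)=N^{-1}\sum_i\beta_i$, this reads
$$\frac{\langle Z\beta,z_i\rangle}{N\Gamma}=m(\beta)+r\beta_i+(E\beta)_i.\tag{5}$$

Each class contains $(p+o(1))N$ flipped labels. Writing $\beta_i^\pm=\varepsilon_i\mathbf 1\{i\in\mathcal I_\pm\}$, we have $x_\pm=\pm Z\beta^\pm$. Hence (5) gives
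$$\|x_\pm\|^2=N^2\Gamma\,(q^2+r+o(1)).\tag{6}$$

Next, let $b_i=x_+-\beta_i^+z_i$. Given the signs, $b_i$ is independent of $z_i$. It is Gaussian, with mean $(q+o(1))N\mu$ and covariance at most $NI$. Gaussian concentration and a union bound give, for all $i$,
$$\langle b_i,\mu\rangle=(q+o(1))N\Gamma,\qquad\|b_i\|\le(q+o(1))N\nu,\qquad\langle b_i,\xi_i\rangle\ge-\|b_i\|\sqrt{2\log n}.$$
The last bound uses that a standard Gaussian exceeds $\sqrt{2\log n}$ with probability $o(1/n)$. It follows that
$$\frac{\langle b_i,z_i\rangle}{N\Gamma}-r\ge q\Big(1-\frac{\psi(\Gamma)}\Gamma\Big)-o(1)\ge3cq.\tag{7}$$

The next lemma combines this leave-one-out margin with a contraction of the number of errors. This technique comes from analyses of Lloyd's algorithm [6, 10].

**Lemma 9** *We have $x_+\in\mathcal S_+$. Moreover, suppose that $a=Z\beta$, where $\beta_i=\varepsilon_i\alpha_i$ and $\alpha_i\in\partial\sigma(\langle a,x_i\rangle)$. If $m(\beta)\ge(1-c)q$, then $a=x_+$.*

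**Proof** By (5), $\|z_i\|^2=N\Gamma(r+o(1))$. Together with (7), this gives $\langle x_+,z_i\rangle>0$ for every $i$.

Let $B=\{i:\langle a,z_i\rangle\le0\}$. Since $m(\beta)+r\beta_i\ge3cq$, equation (5) gives
$$(3cq)^2|B|\le\|E\beta\|^2\le\delta_n^2n.$$
Thus $|B|=o(n)$. The vector $\chi=\beta-\beta^+$ is supported on $B$ and has entries in $[-1,1]$, so $m(\chi)=o(1)$. Applying (5) to $\chi$, and then using (7) and $\beta_i\ge-1$, we get
$$\frac{\langle a,z_i\rangle}{N\Gamma}=\frac{\langle b_i,z_i\rangle}{N\Gamma}+r\beta_i+(E\chi)_i+o(1)\ge2cq+(E\chi)_i.$$
Therefore $(2cq)^2|B|\le\|E\chi\|^2\le\delta_n^2|B|$. For large $n$ this forces $B=\emptyset$, and so $\beta=\beta^+$. ∎

**Proof of Theorem 6, part 1.** Let $a$ be an extremal vector of positive sign with $\|a\|\ge\lambda_1$. Write $a=Z\beta$ with $\beta_i=\varepsilon_i\alpha_i$ and $\alpha_i\in\partial\sigma(\langle a,x_i\rangle)$, and put $m=m(\beta)\in[-2,2]$. By (5),
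$$\frac{\langle a,x_i\rangle}{N\Gamma}=y_i^*m+ry_i\alpha_i+y_i^*(E\beta)_i.$$
The function $\alpha\mapsto y_i\sigma(u+ry_i\alpha)$ is nondecreasing for every $u$, and $\|E\beta\|_1\le\delta_nn$. We replace each $\alpha_i$ by $1$ and group the examples by $(y_i^*,y_i)$. Since $\|a\|^2=G(a)$, this gives
$$\begin{aligned}\frac{\|a\|^2}{N^2\Gamma}&\le(1-p)\big[\sigma(m+r)-\sigma(-m-r)\big]+p\big[\sigma(r-m)-\sigma(m-r)\big]+o(1)\\&=qm+r+o(1).\end{aligned}$$
Comparison with (6) yields $m\ge q-o(1)$, so $a=x_+$ by Lemma 9. There are finitely many extremal vectors, and Assumption 3 follows. ∎

### C.3. Capture from Random Initialization

**Proof of Theorem 6, part 2.** Now $r\to0$. With probability at least $1-2(3/4)^H$, for each sign some neuron satisfies $\pm v(0)>0$ and $\pm\langle w(0),\mu\rangle>0$. Choose one such neuron of each sign, independently of the data. We show that the positive one is captured.

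By homogeneity, we may assume $\|w(0)\|=1$. The variables $\zeta_i=\langle w(0),\xi_i\rangle$ are then i.i.d. standard Gaussians, independent of the flips.

While $v>0$, use the time $\tau=N\Gamma\int_0^tv$. Choose measurable coefficients $\alpha_i$ in (1), and let $\beta_i(\tau)=\varepsilon_i\int_0^\tau\alpha_i$. Then $w=w(0)+Z\beta/(N\Gamma)$, and (5) gives
$$\langle w,z_i\rangle=\zeta_i+M+e_i,\qquad M=\langle w(0),\mu\rangle+m(\beta),\qquad\|e\|\le\delta_n'\sqrt n\,\tau,\tag{8}$$
where $\delta_n'=r+\delta_n=o(1)$.

Consider a time at which $M>q\tau/2$. At most $\delta'_nn$ indices have $|e_i|>\sqrt{\delta_n'}\,\tau$. Moreover, the standard Gaussian measure of the interval
$$\{\zeta:|\zeta+M|\le2\sqrt{\delta_n'}\,M/q\}$$
is $O(\sqrt{\delta_n'})$, uniformly in $M>0$. By the Glivenko–Cantelli theorem, this interval contains $o(n)$ of the $\zeta_i$, again uniformly in $M$.

For all remaining indices, $\alpha_i=\mathbf 1\{y_i^*(\zeta_i+M)>0\}$. Let $\Phi$ be the standard Gaussian distribution function. Applying Glivenko–Cantelli within each of the four groups $(y_i^*,\varepsilon_i)$ gives, at almost every such time,
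$$\frac{dM}{d\tau}=\frac1N\sum_i\varepsilon_i\alpha_i=q\,\Phi(M)+q\,\Phi(-M)+o(1)=q+o(1).$$
The function $M-q\tau/2$ starts positive and increases while it is positive. It therefore stays positive, and $m(\beta(\tau))=(q+o(1))\tau$ for as long as $v>0$.

We also have $\|\zeta+M\mathbf 1\|^2=(1+o(1))\,n(1+M^2)$. Hence (8) gives $\|Z^\top w\|\ge\frac12\sqrt{n(1+M^2)}$. By (4) and the initialization, $v\ge\|w\|$, so $v$ stays bounded away from zero. Thus $v$ is positive for all time, $\tau\to\infty$, and the neuron is unbounded.

By Theorem 1, its extremal vector is $a=\lim_{t\to\infty} w(t)/\int_0^tv$. Therefore $a=Z\beta^\infty$, where $\beta^\infty$ is any limit point of $\beta(\tau)/\tau$. If $\langle a,x_i\rangle\ne0$, then $\alpha_i$ eventually equals $\mathbf 1\{\langle a,x_i\rangle>0\}$. So $\varepsilon_i\beta_i^\infty\in\partial\sigma(\langle a,x_i\rangle)$ for every $i$. Since $m(\beta^\infty)=q+o(1)$, Lemma 9 gives $a=x_+$. The neuron is captured, and Theorem 4 applies. ∎

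### C.4. Failure below the Threshold

**Proof of Theorem 6, part 3.** The scaling property of $\psi$ now gives $\Gamma\le\sqrt{1-\epsilon}\,\psi(\Gamma)$.

Condition on the flips. Let $J$ be the set of flipped indices in $\mathcal I_+$, so that $|J|=(p+o(1))N$ with probability tending to one. Let $\hat z=\mu+\hat\xi$ be the mean of the $z_i$ over $J$. The residuals $z_i-\hat z$, $i\in J$, are independent of $(\hat z,x_+)$. Conditionally on this pair, their projections onto $\bar x_+$ are distributed as independent standard Gaussians minus their average. Therefore
$$\min_{i\in J}\langle x_+,z_i\rangle=\langle x_+,\hat z\rangle-(1+o_P(1))\,\|x_+\|\sqrt{2\log n}.\tag{9}$$

Put $Q=N-2|J|=(q+o(1))N$. Then
$$x_+=Q\mu+\sum_{i\in\mathcal I_+\setminus J}\xi_i-|J|\hat\xi,$$
and $|J|\,\|\hat\xi\|^2$ is chi-squared with $d$ degrees of freedom. Variance bounds give
$$\langle x_+,\hat z\rangle=Q\Gamma-d+O_P(\sqrt N\,\nu),\qquad\|x_+\|=\sqrt{Q^2\Gamma+Nd}+O_P(\sqrt N).$$

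By passing to subsequences, it suffices to consider two cases. If $N\nu^2\to\infty$, the right-hand side of (9) equals
$$qN\big(\Gamma-\psi(\Gamma)+o_P(\psi(\Gamma))\big),$$
which is negative with probability tending to one. If $N\nu^2$ is bounded, then $\langle x_+,\hat z\rangle=O_P(1)$. In that case $\|x_+\|\to\infty$ in probability, because each coordinate of $x_+$ is Gaussian with variance $N$, and (9) is again negative.

Thus $x_+\notin\mathcal S_+$ with probability tending to one, and the same holds for $x_-$ by symmetry. The cone $\mathcal S_\pm$ then contains no extremal vector of sign $\pm$, and Theorem 1 completes the proof. ∎
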